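# Polyhedral Linearization of Normal Cone Mappings for Nonlinear Programs: A Necessary and Sufficient Constant Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the normal cone mapping of a metrically subregular $C^2$ constraint system behaves like that of a polyhedron. We show that the Dontchev–Rockafellar formula for the limiting coderivative, corrected by one Hessian term, holds at a given normal vector if and only if the nearby active sets satisfy a rank condition, called the normal face condition. This condition is also equivalent to a local linearization of the whole graph of the normal cone mapping. It follows from the relaxed constant rank constraint qualification (RCRCQ), which answers a question of N. H. Chieu, N. T. Q. Trang and N. T. H. Yen [arXiv:2508.06927]. We further prove that under RCRCQ the feasible set is locally $C^{1,1}$-diffeomorphic to a polyhedral cone, and that $C^{1,1}$ cannot be replaced by $C^2$. Applications to strong regularity, tilt stability and active manifolds are given, together with examples.

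**Keywords** Limiting coderivative · Normal cone mapping · Constant rank · Strong regularity · Tilt stability

**Mathematics Subject Classification** 49J53 · 90C31 · 90C46

## 1 Introduction

Much of the stability theory of nonlinear programs and variational inequalities over a feasible set $\Gamma$ rests on the limiting coderivative $D^*N_\Gamma$ of the normal cone mapping. It characterizes tilt stability of local minimizers [20] and the Aubin property of solution mappings [19]. Dontchev and Rockafellar [6] computed it for polyhedra. Under the linear independence constraint qualification (LICQ), a $C^2$ change of variables makes $\Gamma$ polyhedral [22], and one obtains
$$D^*N_\Gamma(\bar x,\bar v)(w)=\nabla^2\langle\lambda,q\rangle(\bar x)\,w+D^*N_K(0,0)(w)\qquad\text{for all } w\in\mathbb R^n. \tag{1}$$
Here $q$ is the constraint mapping, $\lambda$ is the multiplier, and $K$ is the polyhedral critical cone. Formula (1) reduces the stability analysis of a nonlinear problem to that of one affine variational inequality.

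Less is known without LICQ. Under the Mangasarian–Fromovitz constraint qualification (MFCQ) and calmness conditions there are upper estimates of $D^*N_\Gamma$ [11]. The regular coderivative was computed in [10] under MFCQ and Janin's constant rank constraint qualification (CRCQ) [12]. The graphical derivative was computed in [4] under the metric subregularity constraint qualification (MSCQ). Gfrerer and Outrata [8] computed the limiting coderivative under 2-regularity assumptions, through a formula that involves the critical directions and their multipliers. On the other hand, an example of Gfrerer and Mordukhovich [7] shows that under MFCQ alone the first two derivatives at $\bar x$ do not determine tilt stability, and hence do not determine $D^*N_\Gamma$.

Recently, Chieu, Trang and Yen [5] characterized tilt stability under the relaxed constant rank constraint qualification (RCRCQ) of Minchenko and Stakhovski [18]. Their criterion has the same form as for linear constraints. Their proof avoids the limiting coderivative, and they asked whether it can be computed exactly under RCRCQ. This raises a broader question: *exactly which constraint systems have the second-order structure of a polyhedron?*

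Our main result, Theorem 4.1, answers this question for all $C^2$ systems satisfying MSCQ, at each normal vector $\bar v$ separately. The following properties turn out to be equivalent:

- a rank condition on the active sets attained near $\bar x$, which we call the normal face condition;
- the graph of $N_\Gamma$ is locally the image of the graph of $\nabla^2\langle\lambda,q\rangle(\bar x)+N_K$ under a homeomorphism whose strict derivative is the identity;
- formula (1) holds for some multiplier;
- the left side of (1) lies in $D^*N_K(0,0)(w)$ up to an error of order $\|w\|$.

Under RCRCQ these properties hold for every normal vector and every multiplier. We also identify the geometry of RCRCQ itself. Sets with a $C^{1,1}$ description satisfying RCRCQ are exactly the sets that are locally $C^{1,1}$-diffeomorphic to polyhedral cones. They need not be $C^2$-cone reducible, even when the data are convex quadratics. Thus the theory of nondegenerate and cone reducible constraints [3, 22], including the recent theorem of Ma and Sun [16], does not cover them.

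Since a $C^2$ change of variables is unavailable, we construct the linearization one face at a time and then lift it to normal vectors. For the converse, we test the coderivative at nearby points where the critical cone is a subspace or half of a subspace.

The paper is organized as follows. Section 2 collects the tools we need. Section 3 gives the polyhedral normal form under RCRCQ. Section 4 proves the main theorem. Section 5 contains applications and examples, and Section 6 concludes.

## 2 Preliminaries

We follow the notation of [19, 23]. The closed unit ball is $\mathbb B$, and $\mathbb B_r(x):=x+r\mathbb B$. For a convex cone $C$, we write $C^\circ$, $C^\perp$ and $\operatorname{ri}C$ for its polar, orthogonal complement and relative interior. Faces are nonempty, and a facet is a face of codimension one in the cone. A *half-subspace* is a set $L+\mathbb R_+e$, where $L$ is a subspace and $e\in L^\perp$ is a unit vector.

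The tangent, regular normal and limiting normal cones to a set $\Omega$ are denoted by $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$. The graphical derivative and the limiting coderivative of a set-valued mapping $\mathcal S$ are
$$D\mathcal S(x,v)(w):=\{z\mid (w,z)\in T_{\operatorname{gph}\mathcal S}(x,v)\},\qquad D^*\mathcal S(x,v)(w):=\{z\mid (z,-w)\in N_{\operatorname{gph}\mathcal S}(x,v)\}.$$

We consider the feasible set
$$\Gamma:=\{x\in\mathbb R^n\mid q_i(x)=0\ (i\in E),\ \ q_i(x)\le 0\ (i\in I)\},$$
where $E$ and $I$ are finite and the $q_i$ are $C^2$ unless stated otherwise. For $x\in\Gamma$ and $v\in N_\Gamma(x)$, put
$$I(x):=\{i\in I\mid q_i(x)=0\},\qquad K(x,v):=T_\Gamma(x)\cap\{v\}^\perp,\qquad H_\lambda(x):=\nabla^2\langle\lambda,q\rangle(x),$$
$$\Lambda(x,v):=\Big\{\lambda\ \Big|\ \sum_i\lambda_i\nabla q_i(x)=v,\ \ \lambda_i\ge0\ (i\in I(x)),\ \ \lambda_i=0\ (i\in I\setminus I(x))\Big\}.$$
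Fix $\bar x\in\Gamma$. All our results are local, so we assume $I(\bar x)=I$, and in proofs we take $\bar x=0$. Set
$$a_i:=\nabla q_i(\bar x),\qquad T:=\{u\mid \langle a_i,u\rangle=0\ (i\in E),\ \langle a_i,u\rangle\le0\ (i\in I)\},\qquad N:=T^\circ .$$

**Definition 2.1**

- *RCRCQ* holds at $\bar x$ if, for each $J$ with $E\subset J\subset E\cup I$, the family $\{\nabla q_i(x)\mid i\in J\}$ has constant rank for $x$ near $\bar x$.
- *MSCQ* holds at $\bar x$ if there is $\kappa>0$ such that, for all $x$ near $\bar x$,
$$d(x;\Gamma)\le\kappa\max\{0,\ |q_i(x)|\ (i\in E),\ q_i(x)\ (i\in I)\}.$$

Both RCRCQ and MFCQ imply MSCQ; see [5, 18]. In the next lemma, (i) and (iii) come from [4, Lemma 3.2 and Theorem 3.5] and [7]. Part (ii) follows from (i) by Taylor's formula.

**Lemma 2.1** *Let MSCQ hold at $\bar x$. Then there is $\rho>0$ such that the following assertions hold for all $x,x'\in\Gamma$ near $\bar x$ and all $v\in N_\Gamma(x)$.*

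(i) *$T_\Gamma(x)$ is the linearized cone at $x$, $N_\Gamma(x)=T_\Gamma(x)^\circ$, and $\Lambda(x,v)\cap\rho\|v\|\mathbb B\neq\emptyset$.*

(ii) *$\langle v,x'-x\rangle\le\rho\|v\|\,\|x'-x\|^2$.*

(iii) *$DN_\Gamma(x,v)(w)$ is the union of the sets $H_\lambda(x)w+N_{K(x,v)}(w)$ over all $\lambda$ that maximize $\langle w,H_\lambda(x)w\rangle$ on $\Lambda(x,v)$.*

**Lemma 2.2** ([6]) *Let $\bar v\in N$ and $K=T\cap\{\bar v\}^\perp$. Then $\operatorname{gph}N_T-(0,\bar v)$ coincides with $\operatorname{gph}N_K$ near the origin, and*
$$\mathcal N_K:=N_{\operatorname{gph}N_K}(0,0)=\bigcup\big\{(G_1-G_2)^\circ\times(G_1-G_2)\ \big|\ G_2\subset G_1\text{ are faces of }K\big\}. \tag{2}$$

Let $0\in S\subset\mathbb R^n$. We say that $f:S\to\mathbb R^m$ has *strict derivative* $A$ at $0$ if
$$f(x)-f(x')=A(x-x')+o(\|x-x'\|)\quad\text{as }x,x'\to0\text{ in }S.$$
Such mappings need only be defined near $0$.

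**Lemma 2.3** (i) *If $f$ has strict derivative $A$ at $0$, then near $0$ it extends to a full neighborhood with the same strict derivative.*

(ii) *If $S$ is a finite union of polyhedral convex cones and $f$ has strict derivative $A$ on each of them, then it has strict derivative $A$ on $S$.*

(iii) *A mapping defined around a point, with an invertible strict derivative there, is a local homeomorphism whose inverse has the inverse strict derivative. If the derivative is the identity, the mapping preserves tangent and limiting normal cones at that point.*

*Proof.* (i) We may assume $A=0$ and $f(0)=0$. Let $\varepsilon_k\to0$ be the Lipschitz constant of $f$ on $S\cap2^{-k}\mathbb B$, and let $f_k$ be an $\varepsilon_k$-Lipschitz extension of this restriction to $\mathbb R^n$. Let $\chi_k$ be the piecewise linear hat function of $\|x\|$ that equals $1$ at $2^{-k-1}$ and vanishes outside $(2^{-k-2},2^{-k})$. Near $0$ the sum $\sum_k\chi_kf_k$ extends $f$. Its $k$th term is $5\varepsilon_k$-Lipschitz, and at most two terms are nonzero at any point. Hence its strict derivative is zero.

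(ii) Let $G,G'$ be two of the cones, $u\in G$ and $u'\in G'$. By Hoffman's error bound, the projection $u''$ of $u$ onto $G\cap G'$ satisfies $\|u-u''\|=O(\|u-u'\|)$. Apply the hypothesis to the pairs $(u,u'')$ and $(u'',u')$.

(iii) This is the inverse function theorem for strictly differentiable mappings, together with [19, Theorem 1.17]. $\square$

## 3 Polyhedral Normal Form of Feasible Sets under RCRCQ

The classical constant rank theorem straightens the zero set of each subfamily of constraints separately. Lu [15] used constant rank to rewrite a CRCQ system as one satisfying MFCQ. In this section we show that a single change of variables straightens all the zero sets at once.

**Theorem 3.1** *Let the $q_i$ be of class $C^1$ (respectively $C^{1,1}$), and let RCRCQ hold at $\bar x$. Then there is a local diffeomorphism $\Psi$ of the same class, with $\Psi(\bar x)=0$ and $\nabla\Psi(\bar x)=\mathrm{Id}$, such that for $x$ near $\bar x$*
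$$x\in\Gamma\iff\Psi(x)\in T,\qquad\text{and}\qquad I(x)=\{i\in I\mid\langle a_i,\Psi(x)\rangle=0\}\quad\text{if }x\in\Gamma .$$
*Consequently, a set has a local $C^1$ ($C^{1,1}$) description satisfying RCRCQ if and only if it is locally $C^1$- ($C^{1,1}$-) diffeomorphic to a polyhedral convex cone.*

*Proof.* All index sets $J$ below contain $E$. Put $M_J:=\{x\mid q_J(x)=0\}$ and $r(J):=\operatorname{rank}\{a_i\mid i\in J\}$. Choose $\beta\subset J$ indexing a basis of $\operatorname{span}\{a_i\mid i\in J\}$. By RCRCQ and [1, Lemma 3.2], for each $i\in J$ there is a $C^1$ function $g_i$ such that, near $0$,
$$q_i=g_i(q_\beta),\qquad g_i(0)=0,\qquad a_i=\sum_{j\in\beta}\partial_jg_i(0)\,a_j. \tag{3}$$
Thus $M_J=\{q_\beta=0\}$ is a manifold of codimension $r(J)$, and
$$d(x;M_J)=O(\|q_J(x)\|)\quad\text{as }x\to0. \tag{4}$$
Call $J$ *closed* if it contains every $i$ with $a_i\in\operatorname{span}\{a_j\mid j\in J\}$. By (3), passing to the closure of $J$ does not change $M_J$ near $0$.

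By descending induction on $k$, we construct mappings $\Psi_k$ of the required class, with $\Psi_k(0)=0$ and $\nabla\Psi_k(0)=\mathrm{Id}$, such that
$$\langle a_i,\Psi_k\rangle-q_i\ \text{ and its gradient vanish on } M_J\text{ near }0,\quad\text{whenever } r(J)\ge k,\ i\in J. \tag{5}$$
For $k>r(E\cup I)$, take the identity. Given $\Psi_{k+1}$, define for every closed $J$ with $r(J)\geq k$
$$\Psi^J:=\Psi_{k+1}+R_\beta\,(q_\beta-A_\beta\Psi_{k+1}),$$
where $A_\beta$ has rows $a_j$, $j\in\beta$, and $R_\beta$ is a right inverse of $A_\beta$. Then $\Psi^J(0)=0$, $\nabla\Psi^J(0)=\mathrm{Id}$ and $A_\beta\Psi^J=q_\beta$. By (3), $\Psi^J$ has the property required in (5) on $M_J$. It remains to glue the values and derivatives of the mappings $\Psi^J$ along the sets $M_J$.

Let $J\ne J'$ be closed sets of rank at least $k$. Then $r(J\cup J')\ge k+1$. By the induction hypothesis, $\Psi^J$ and $\Psi^{J'}$ both agree with $\Psi_{k+1}$ to first order on $M_{J\cup J'}=M_J\cap M_{J'}$.

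Take $x\in M_J$ and $x'\in M_{J'}$ near $0$, and put $t:=\|x-x'\|$. Since $\|q_{J\cup J'}(x)\|=O(t)$, estimate (4) gives a point of $M_{J\cup J'}$ within $O(t)$ of $x'$. Let $\omega$ be a common modulus of continuity of the derivatives $\nabla\Psi^J$. Expanding $\Psi^J-\Psi^{J'}$ at that point and $\Psi^J$ at $x$, we obtain, with a constant $c$,
$$\|\nabla\Psi^{J'}(x')-\nabla\Psi^J(x)\|\le c\,\omega(ct),\qquad \|\Psi^{J'}(x')-\Psi^J(x)-\nabla\Psi^J(x)(x'-x)\|\le c\,t\,\omega(ct).$$
These estimates also hold for $J=J'$. They are the hypotheses of Whitney's extension theorem [25] on the union of the $M_J$, intersected with a small closed ball. In the $C^{1,1}$ case $\omega$ is linear, and the extension can be taken $C^{1,1}$ [24, Chapter VI]. This gives $\Psi_k$.

Put $\Psi:=\Psi_0$. This local diffeomorphism maps $M_E$ into the subspace $\{a_i\mid i\in E\}^\perp$, and hence locally onto it because the dimensions agree. For $x\in M_E$ and $i\in I$, relations (5) and (4) give
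$$\langle a_i,\Psi(x)\rangle-q_i(x)=o\big(d(x;M_{E\cup\{i\}})\big)=o(|q_i(x)|)\quad\text{as }x\to0.$$
So $\langle a_i,\Psi(x)\rangle$ and $q_i(x)$ have the same sign, which proves the first assertion. For the converse in the last assertion, linear constraints composed with a diffeomorphism satisfy RCRCQ. $\square$

The regularity $C^{1,1}$ cannot be raised to $C^2$, however smooth the data are.

**Example 3.1** In $\mathbb R^3$, put $a_t:=(-1,2t,-t^2)$, and let $\Gamma$ be given by
$$q_0(x):=\langle a_0,x\rangle+x_2^2\le0,\qquad q_t(x):=\langle a_t,x\rangle\le0\quad(t=1,\dots,5).$$
Any three of the $a_t$ are linearly independent, so CRCQ holds at $0$. MFCQ holds with the direction $(1,0,1)$.

Suppose that a local $C^2$ diffeomorphism $\Phi$ with $\Phi(0)=0$ maps a closed cone onto $\Gamma$. After a linear change, the cone is $T$ and $\Phi(u)=u+X(u)+o(\|u\|^2)$, with $X$ homogeneous quadratic.

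The point $u^t:=(t^2,t,1)$ satisfies $\langle a_s,u^t\rangle=-(s-t)^2$. For $u\in a_t^\perp$ near $u^t$ and small $\varepsilon>0$, the point $\Phi(\varepsilon u)$ is therefore a boundary point of $\Gamma$ at which only $q_t$ can be active. Expanding $q_t(\Phi(\varepsilon u))=0$ gives the polynomial identities
$$\langle a_t,X(u)\rangle=0\ \text{ on }a_t^\perp\quad(t=1,\dots,5),\qquad \langle a_0,X(u)\rangle=-u_2^2\ \text{ on }a_0^\perp .$$
For distinct $s,t\geq1$, the cubic mapping $u\mapsto u\times X(u)$ vanishes on the line $a_s^\perp\cap a_t^\perp$. Each of the five planes $a_t^\perp$, $t\ge1$, contains four such lines. The cubic mapping thus vanishes on five planes, and so it vanishes identically. Hence $X(u)$ is parallel to $u$, contradicting the identity on $a_0^\perp$. In particular, $\Gamma$ is not $C^2$-cone reducible at $0$ in the sense of [3, Definition 3.135].

## 4 Linearization and Limiting Coderivative of Normal Cone Mappings under MSCQ

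Throughout this section MSCQ holds at $\bar x$, $\bar v\in N=N_\Gamma(\bar x)$, and $K:=K(\bar x,\bar v)$. For $x\in\Gamma$, combine the active set at $x$ with the gradients at $\bar x$ to form the cone
$$C(x):=\Big\{\sum_{i\in E\cup I(x)}\lambda_ia_i\ \Big|\ \lambda_i\ge0\ (i\in I(x))\Big\}\subset N.$$
There are only finitely many such cones.

**Definition 4.1** The *normal face condition* (NFC) holds at $(\bar x,\bar v)$ if, for every $x\in\Gamma$ near $\bar x$ with $\bar v\in C(x)$:

(a) $C(x)$ coincides with a face of $N$ in a neighborhood of $\bar v$;

(b) $\operatorname{rank}\{\nabla q_i(x)\mid i\in E\cup I(x)\}=\operatorname{rank}\{\nabla q_i(\bar x)\mid i\in E\cup I(x)\}$.

Unlike RCRCQ, this condition involves only feasible points and their own active sets. Part (b) is related to the sequential constant rank condition of [17]. The view that constant rank preserves the shape of the normal cone appears in [2].

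By Lemma 2.1(i), in the Painlevé–Kuratowski sense,
$$N_\Gamma(x_k)\to C(x_1)\quad\text{whenever }x_k\to\bar x\text{ in }\Gamma\text{ and }I(x_k)\text{ is constant}. \tag{6}$$
So NFC does not depend on which MSCQ description of $\Gamma$ is used. In the proofs below we replace each equality by two inequalities and thus **assume $E=\emptyset$**. This changes neither MSCQ, nor NFC, nor the set of matrices $H_\lambda(\bar x)$ with $\lambda\in\Lambda(\bar x,\bar v)$.

The first three lemmas serve to prove that NFC is sufficient. For a face $G$ of $K$, put $G^\triangle:=N\cap G^\perp$. By polyhedral duality, $G\mapsto G^\triangle$ is an inclusion-reversing bijection onto the faces of $N$ containing $\bar v$, and $\operatorname{span}G^\triangle=G^\perp$. Let $\pi_G$ and $\Pi_G$ be the orthogonal projectors onto $\operatorname{span}G$ and $G^\perp$.

Under NFC we fix a small closed ball $W$ centered at $\bar v$ with the following property. For every $x\in\Gamma$ near $0$, either $C(x)\cap W=\emptyset$, or there is a unique face $G(x)$ of $K$ such that
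$$C(x)\cap W=G(x)^\triangle\cap W,\qquad\operatorname{rank}\{\nabla q_i(x)\mid i\in I(x)\}=\dim G(x)^\perp. \tag{7}$$
In the second case $\operatorname{span}C(x)=G(x)^\perp$.

**Lemma 4.1** *Under NFC there is a mapping $h:K\to\Gamma$, defined near $0$, with $h(0)=0$ and strict derivative $\mathrm{Id}$, such that $G(h(u))=G$ for every face $G$ of $K$ and every $u\in\operatorname{ri}G$ near $0$.*

*Proof.* Let $\Sigma_G$ be the set of $x\in\Gamma$ near $0$ for which $G(x)$ is defined and contained in $G$. It contains $0$ and increases with $G$.

*Step 1: equations for $\Sigma_G$.* Fix $\nu\in G^\triangle\cap W$, and let $x,x'\in\Sigma_G$. By (7), $\nu=\sum_{i\in I(x)}\lambda_ia_i$ with $\lambda\ge0$ depending only on $I(x)$. Hence
$$\langle\nu,x'-x\rangle=\langle\lambda,q(x')-q(x)\rangle+o(\|x'-x\|)\le o(\|x'-x\|).$$
The same holds with $x$ and $x'$ exchanged. Such vectors $\nu$ span $G^\perp$, so $\Pi_G$ has strict derivative zero on $\Sigma_G$. Subtract from $\Pi_G$ an extension of this restriction, as in Lemma 2.3(i). We obtain a mapping $\theta_G$ from a neighborhood of $0$ into $G^\perp$ that vanishes on $\Sigma_G$ and has strict derivative $\Pi_G$.

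Write $K=\{u\in\operatorname{span}K\mid\langle b_j,u\rangle\le0\text{ for all }j\}$, where $b_j\in\operatorname{span}K$ and the sets $K_j:=K\cap b_j^\perp$ are the facets of $K$. The function $p_j:=\langle b_j,\theta_{K_j}\rangle$ vanishes on $\Sigma_{K_j}$ and has strict derivative $b_j$.

*Step 2: a membership test.* We claim that, for $x\in\mathbb R^n$ near $0$,
$$\big[\theta_G(x)=0\ \text{ and }\ p_j(x)\le0\text{ whenever }G\not\subset K_j\big]\ \Longrightarrow\ x\in\Sigma_G. \tag{8}$$
Suppose that points $x_k\to0$ violate (8). Fix $\nu\in\operatorname{ri}G^\triangle\cap\operatorname{int}W$. Choose $c>0$ so small that $\mathbb B_c(\nu)$ lies in $W$ and meets only those faces of $N$ that contain $G^\triangle$. By Lemma 2.1(ii), there is $r>0$ with $\langle\nu,y\rangle\le\frac c2\|y\|$ on $\Gamma\cap r\mathbb B$.

Let $y_k$ minimize $c\|y-x_k\|-\langle\nu,y\rangle$ over $\Gamma\cap r\mathbb B$. Comparison with $y=0$ gives $\|y_k\|\le4\|x_k\|$. For large $k$, the optimality condition reads
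$$\nu+ce_k\in N_\Gamma(y_k),\qquad\|e_k\|\le1,\qquad e_k=\frac{x_k-y_k}{\|x_k-y_k\|}\ \text{ if }x_k\ne y_k.$$
Along a subsequence, $I(y_k)$ is constant and $e_k\to e$. By (6), $\nu+ce\in C(y_k)\cap W$. Hence $G':=G(y_k)$ is defined and $\nu+ce\in G'^\triangle$. The choice of $c$ gives $G'\subset G$. Thus $y_k\in\Sigma_G$, so $y_k\ne x_k$ and $\|e\|=1$.

Since $\theta_G(x_k)=\theta_G(y_k)=0$, we have $e\in\operatorname{span}G$. Consider $j$ with $G'\subset K_j$. If $G\subset K_j$, then $\langle b_j,e\rangle=0$. Otherwise $p_j(x_k)\le0=p_j(y_k)$, and so $\langle b_j,e\rangle\le0$. These inequalities say that $e\in K-G'$. Therefore
$$0\ge\langle\nu+ce,e\rangle=c,$$
a contradiction. This proves (8).

*Step 3: construction of $h$.* By induction on the dimension, we define $h$ on each face $G$ so that it has strict derivative $\mathrm{Id}$ and takes values in $\Sigma_G$. Let $\partial G$ be the union of the proper faces of $G$. If there are none, put $\partial G:=\{0\}$ and $h(0):=0$.

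By Lemma 2.3, $h|_{\partial G}$ has an extension $\tilde h$ with strict derivative $\mathrm{Id}$, and $\chi:=\pi_G+\theta_G$ is a local homeomorphism with strict derivative $\mathrm{Id}$. Define
$$h:=\chi^{-1}\circ\pi_G\circ\tilde h\quad\text{on }G.$$
This does not alter $h$ on $\partial G$, because $h(\partial G)\subset\Sigma_G$. The new mapping has strict derivative $\mathrm{Id}$ on $G$, and $\theta_G\circ h=0$ there.

Let $G\not\subset K_j$ and $u\in G$. The projection $u'$ of $u$ onto the proper face $G\cap K_j$ satisfies $\|u-u'\|=O(|\langle b_j,u\rangle|)$ and $p_j(h(u'))=0$. Hence, for $u$ near $0$,
$$p_j(h(u))=\langle b_j,u\rangle+o(|\langle b_j,u\rangle|)\le0,$$
with strict inequality if $u\in\operatorname{ri}G$. By (8), $h(u)\in\Sigma_G$, which completes the induction.

Finally, suppose that $u\in\operatorname{ri}G$ and that $G(h(u))$ is a proper face of $G$. Then some facet $K_j$ contains $G(h(u))$ but not $G$. This gives $p_j(h(u))=0$, contrary to the strict inequality. $\square$

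Redundant constraints may take turns in describing a face of $\Gamma$. The next lemma shows that this does not destroy second-order smoothness.

**Lemma 4.2** *Let $\psi=\min_j\psi_j$ be the minimum of finitely many $C^2$ functions on an open set. Suppose that at each point all active functions have the same gradient. Then $\psi$ is $C^2$, and $\nabla^2\psi(y)$ is one of the matrices $\nabla^2\psi_j(y)$ at every point $y$.*

*Proof.* The function $\psi$ is $C^1$, with $\nabla\psi=\nabla\psi_j$ for active $j$. Fix $w$, and let $m(y)$ be the minimum of $\langle w,\nabla^2\psi_j(y)w\rangle$ over the indices active at $y$. By Taylor's formula, for small $t\ne0$, every index active at $y+tw$ is active at $y$ and attains $m(y)$. Hence $t\mapsto\psi(y+tw)$ is $C^2$, with second derivative $m(y+tw)$.

We show that $m$ is continuous at any point $y_0$. Let $Z$ be the finite set of numbers $\langle w,\nabla^2\psi_j(y_0)w\rangle$, and let $\varepsilon>0$ be less than a third of every gap in $Z$. Choose $s>0$ such that $m(y+tw)$ is within $\varepsilon$ of $Z$ for $|t|\le s$ and $y$ near $y_0$. By continuity in $t$, it stays within $\varepsilon$ of a single number $z(y)\in Z$. So does its weighted average
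$$s^{-2}\big(\psi(y+sw)-2\psi(y)+\psi(y-sw)\big).$$
This expression is continuous in $y$. Therefore $z(y)=z(y_0)=m(y_0)$, and $|m(y)-m(y_0)|\le\varepsilon$, for $y$ near $y_0$.

By polarization, all second distributional derivatives of $\psi$ are continuous, so $\psi$ is $C^2$. The last assertion holds on the union of the interiors of the sets $\{\psi=\psi_j\}$. This union is dense, so the assertion holds everywhere by continuity. $\square$

Call $\nu\in\operatorname{ri}G^\triangle\cap\operatorname{int}W$ *generic for $G$* if it is not a linear combination of fewer than $\dim G^\perp$ of the vectors $a_i$. Generic vectors are dense in $G^\triangle\cap\operatorname{int}W$.

**Lemma 4.3** *Let NFC hold, let $h$ be as in Lemma 4.1, and let $\nu$ be generic for $G$. Then there are $\mu\in\Lambda(0,\nu)$ and a mapping $r:G\to\mathbb R^n$, defined near $0$, such that $r(0)=\nu$, $r(u)\in N_\Gamma(h(u))$, and $r$ has strict derivative $\pi_GH_\mu(0)$.*

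*Proof.* Let $\mathcal B$ consist of the sets $\beta\subset I$ such that $\{a_i\mid i\in\beta\}$ is a basis of $G^\perp$ and $\nu=\sum_{i\in\beta}\mu_i^\beta a_i$ with all $\mu_i^\beta>0$. Extend $\mu^\beta$ by zero outside $\beta$. For $\beta\in\mathcal B$ and small $y\in\operatorname{span}G$, the implicit function theorem gives a locally unique $C^2$ solution $x=\xi_\beta(y)$ of
$$q_\beta(x)=0,\qquad\pi_Gx=y,$$
and $\nabla\xi_\beta(0)$ is the identity on $\operatorname{span}G$. Put
$$\psi_\beta(y):=\langle\nu,\xi_\beta(y)\rangle,\qquad r_\beta(y):=\nu-\nabla\psi_\beta(y),$$
where the gradient is taken in $\operatorname{span}G$.

The vector $r_\beta(y)$ is orthogonal to the range of $\nabla\xi_\beta(y)$. It is therefore the unique vector in $\operatorname{span}\{\nabla q_i(\xi_\beta(y))\mid i\in\beta\}$ whose image under $\Pi_G$ is $\nu$. Its coefficients in this basis are $C^1$ in $y$ and close to $\mu^\beta$, hence positive. Differentiating this representation at $0$ and applying $\pi_G$ gives
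$$-\nabla^2\psi_\beta(0)=\pi_GH_{\mu^\beta}(0)\quad\text{on }\operatorname{span}G. \tag{9}$$

Let $V$ be the intersection of $\operatorname{ri}G$ with a small open ball about $0$, and put $\sigma:=\pi_G\circ h$. On $V$ the mapping $\sigma-\mathrm{Id}$ is a contraction. So $\sigma$ maps $V$ homeomorphically onto an open set $\Omega\subset\operatorname{span}G$.

Take $u\in V$, $x=h(u)$ and $y=\sigma(u)$. Since $G(x)=G$, we have $\nu\in C(x)\subset G^\perp$. By Carathéodory's theorem and genericity, $I(x)$ contains a member of $\mathcal B$.

For any $\beta\in\mathcal B$, the vector $\Delta:=x-\xi_\beta(y)$ lies in $G^\perp$. Moreover $q_\beta(x)=\tilde A\Delta$, where the averaged Jacobian $\tilde A$ tends to $\nabla q_\beta(0)$ as $u\to0$, and $\nabla q_\beta(0)$ is invertible on $G^\perp$. Consequently,
$$\langle\nu,x\rangle-\psi_\beta(y)=\langle\nu,\Delta\rangle=\sum_{i\in\beta}\big(\mu_i^\beta+o(1)\big)q_i(x)\le0,$$
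with equality exactly when $\beta\subset I(x)$. Thus
$$\langle\nu,h(u)\rangle=\psi(\sigma(u)),\qquad\text{where }\psi:=\min_{\beta\in\mathcal B}\psi_\beta, \tag{10}$$
and the active sets $\beta$ are those contained in $I(x)$.

For each active $\beta$ we have $\xi_\beta(y)=x$. By the rank equality in (7), the gradients $\nabla q_i(x)$, $i\in\beta$, span the same space for all active $\beta$. Hence the corresponding vectors $r_\beta(y)$ coincide. Lemma 4.2 now shows that $\psi$ is $C^2$ on $\Omega$, and
$$r(u):=\nu-\nabla\psi(\sigma(u))\in N_\Gamma(h(u)).$$

The continuous mapping $\nabla^2\psi\circ\sigma$ takes values close to the finite set $\{\nabla^2\psi_\beta(0)\mid\beta\in\mathcal B\}$. Since $V$ is small and connected, it stays close to a single matrix $\nabla^2\psi_\beta(0)$, and it converges to that matrix as $u\to0$. Integrate along the Lipschitz paths $\sigma([u,u'])\subset\Omega$ and use (9). This gives
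$$r(u)-r(u')=\pi_GH_{\mu^\beta}(0)(u-u')+o(\|u-u'\|)\quad\text{as }u,u'\to0\text{ in }V.$$
So $r$ is Lipschitz near $0$ and extends by continuity to $G$, with $r(0)=\nu$. The inclusion $r(u)\in N_\Gamma(h(u))$ persists because $\operatorname{gph}N_\Gamma$ is closed. $\square$

The next two lemmas serve to prove necessity. They do not assume NFC.

**Lemma 4.4** *There is $c>0$ such that the following assertions hold for all $(x,v)\in\operatorname{gph}N_\Gamma$ near $(0,\bar v)$.*

(i) *For $w\in K(x,v)$, the maximum of $\langle w,H_\lambda(x)w\rangle$ over $\Lambda(x,v)$ is attained in the polytope $\Lambda^c:=\{\lambda\in\Lambda(x,v)\mid\sum_i\lambda_i\le c\}$.*

(ii) *Suppose that $K(x,v)$ is a subspace or a half-subspace, and let $D$ be either $K(x,v)$ or its span. Then there is $\lambda\in\Lambda^c$ such that*
$$(z-H_\lambda(x)w,\ w)\in N_{\operatorname{gph}N_\Gamma}(x,v)\quad\text{for all }(z,w)\in D^\circ\times D.$$

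*Proof.* (i) Let $\lambda\in\Lambda(x,v)$. The function $-\langle\lambda,q\rangle$ attains its minimum over $\Gamma$ at $x$. Its gradient there is $-v$, so it is Lipschitz around $x$ with constant $\|\bar v\|+1$. Put $c:=\kappa(\|\bar v\|+1)$. By MSCQ and exact penalization, $(x,0)$ is a local solution of
$$\text{minimize}\quad-\langle\lambda,q(y)\rangle+ct\qquad\text{subject to}\quad q_i(y)\le t\ (i\in I),\quad t\ge0.$$
This program satisfies MFCQ, the direction $(w,0)$ is critical, and the multipliers of the constraints $q_i\le t$ form the set $\Lambda^c$. The second-order necessary condition under MFCQ [3] gives $\lambda'\in\Lambda^c$ with $\langle w,H_{\lambda'-\lambda}(x)w\rangle\ge0$. This proves (i).

(ii) Let $Q_1,\dots,Q_m$ be the quadratic forms $\langle w,H_\lambda(x)w\rangle$ associated with the vertices of $\Lambda^c$. We first find $w_0\in K(x,v)\cap(-D)$ such that, near $w_0$, the cone $K(x,v)$ equals $D$ and one form $Q_j$ dominates all the others on $D$.

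If $D$ is a subspace, take $w_0\in\operatorname{ri}K(x,v)$ outside the zero sets of all differences $Q_j-Q_l$ that are not identically zero on $D$. If $D=L+\mathbb R_+e$, write
$$(Q_j-Q_l)(y+te)=\alpha_0(y)+t\alpha_1(y)+t^2\alpha_2,\qquad y\in L,\ t\geq0.$$
Take $w_0\in L$ outside the zero sets of all the polynomials $\alpha_0,\alpha_1$ that are not identically zero on $L$. In both cases no difference changes sign on $D$ near $w_0$, so one form dominates.

Let $S=H_\lambda(x)$ be the matrix of that form, and let $w\in D$ be near $w_0$. By (i), $\lambda$ is a maximizing multiplier for $w$. If $\lambda'$ is another one, then $w$ locally maximizes $\langle\cdot,(H_{\lambda'}(x)-S)\,\cdot\rangle$ on $D$, so $(H_{\lambda'}(x)-S)w\in N_D(w)$. Lemma 2.1(iii) therefore gives
$$DN_\Gamma(x,v)(w)=Sw+N_D(w)\quad\text{for all }w\text{ near }w_0.$$
Since $\pm w_0\in D$, every pair $(z-Sw,w)$ with $(z,w)\in D^\circ\times D$ is a regular normal to $T_{\operatorname{gph}N_\Gamma}(x,v)$ at $(w_0,Sw_0)$. Normals to the tangent cone of a closed set are limiting normals to the set [23, Proposition 6.27]. This proves (ii). $\square$

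**Lemma 4.5** (i) *If $L$ is a subspace and $L^\perp\times L\subset\mathcal N_K$, then $L$ is the span of a face of $K$.*

(ii) *If $G_1$ is a face of $K$, $G_2$ is a facet of $G_1$, and $D=G_2-G_1$, then $D^\circ\times D\not\subset\mathcal N_K$.*

*Proof.* Let $(z,w)\in\mathcal N_K$, and take faces $G''\subset G'$ with $w\in G'-G''$ and $z\in(G'-G'')^\circ$. We use two observations.

(A) If $-w\in K$, then $z$ is orthogonal to the smallest face of $K$ containing $-w$. Indeed, $-w+g\in G''$ for some $g\in G'$, so $-w\in G''$, while $z\perp G''$.

(B) If $-z\in K^\circ$, then $w\in\operatorname{span}(K\cap z^\perp)$. Indeed, in this case $z\perp G'$.

(i) Take $u\in\operatorname{ri}(L\cap K)$, and let $G$ be the smallest face of $K$ containing $u$. Then $L\cap K\subset G$. Observation (A) with $w=-u$ gives $G\subset L$. Thus $L\cap K=G$ is a face, and so the lineality space of the polyhedral cone $K+L$ is $L$. Any $\nu\in\operatorname{ri}\big((K+L)^\circ\big)$ then satisfies $\nu\in K^\circ\cap L^\perp$ and $K\cap\nu^\perp=G$. Observation (B) with $z=-\nu$ gives $L\subset\operatorname{span}G$.

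(ii) Take $w\in-\operatorname{ri}G_1\subset D$. Since $D\neq\operatorname{span}G_1$, some $z\in D^\circ$ is not orthogonal to $G_1$. By (A), $(z,w)\notin\mathcal N_K$. $\square$

We can now prove the main result of the paper.

**Theorem 4.1** *Let MSCQ hold at $\bar x\in\Gamma$, let $\bar v\in N_\Gamma(\bar x)$, and put $K=K(\bar x,\bar v)$. The following assertions are equivalent.*

(i) *NFC holds at $(\bar x,\bar v)$.*

(ii) *There are $\lambda\in\Lambda(\bar x,\bar v)$ and a local homeomorphism $\Xi$ of $\mathbb R^{2n}$, with $\Xi(0,0)=(\bar x,\bar v)$ and strict derivative $\mathrm{Id}$ at $(0,0)$, that locally maps $\operatorname{gph}(H_\lambda(\bar x)+N_K)$ onto $\operatorname{gph}N_\Gamma$.*

(iii) *Formula (1) holds for some $\lambda\in\Lambda(\bar x,\bar v)$.*

(iv) *There is $c\ge0$ such that*
$$D^*N_\Gamma(\bar x,\bar v)(w)\subset D^*N_K(0,0)(w)+c\|w\|\mathbb B\quad\text{for all }w\in\mathbb R^n.$$

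*In this case some multiplier maximizes $\langle w,H_\lambda(\bar x)w\rangle$ over $\Lambda(\bar x,\bar v)$ simultaneously for all $w\in K$, and every such multiplier can be used in* (ii) *and* (iii).

*Proof.* (i)$\Rightarrow$(ii). We first choose finitely many vectors $\nu_s$, each generic for a face $G^s$ of $K$, whose conic hull contains a neighborhood of $\bar v$ in $N$.

Since $\bar v\in\operatorname{ri}K^\triangle$, we can take vectors generic for $K$ whose convex hull is a neighborhood of $\bar v$ in $K^\perp$. Add one generic vector for each facet $K_j$. Modulo $K^\perp$, it is a positive multiple of $b_j$. For $v\in N$ we have
$$v-\bar v\in K^\circ=K^\perp+\sum_j\mathbb R_+b_j.$$
Thus each $v\in N$ near $\bar v$ is the sum of a point of $K^\perp$ near $\bar v$ and a small nonnegative combination of the added vectors. This gives the required family.

Let $\tau(v)$ be the least-norm solution of $\sum_s\tau_s\nu_s=v$, $\tau\ge0$. This mapping is piecewise linear and Lipschitz, and we extend it to a Lipschitz mapping on $\mathbb R^n$. Lemma 4.3 associates $\mu^s$ and $r_s$ with $\nu_s$. Extend $h$ and the $r_s$ by Lemma 2.3(i), and define
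$$\Phi(u,v):=\Big(h(u),\ v+\sum_s\tau_s(v)\big(r_s(u)-\nu_s\big)\Big).$$
Since $r_s(0)=\nu_s$ and $\tau$ is Lipschitz, $\Phi$ fixes $(0,\bar v)$ and has there the strict derivative
$$(u,v)\mapsto(u,\ v+\tilde Hu),\qquad\tilde H:=\sum_s\tau_s(\bar v)\,\pi_{G^s}H_{\mu^s}(0).$$
In particular, $\Phi$ is a local homeomorphism.

Let $(u,v)\in\operatorname{gph}N_T$ be near $(0,\bar v)$. Then $u\in K$, $v\in N$ and $\langle u,v\rangle=0$. If $\tau_s(v)>0$, then $u\in T\cap\nu_s^\perp=G^s$, and so $r_s(u)\in N_\Gamma(h(u))$. Therefore
$$\Phi(u,v)=\Big(h(u),\ \sum_s\tau_s(v)r_s(u)\Big)\in\operatorname{gph}N_\Gamma. \tag{11}$$

We next show that every point of $\operatorname{gph}N_\Gamma$ near $(0,\bar v)$ arises in this way. By Lemma 2.1(ii), for small $t>0$ the mapping $m(x,v):=x+tv$ is injective on $\operatorname{gph}N_\Gamma$ near $(0,\bar v)$. The set $\operatorname{gph}N_T$ is homeomorphic to $\mathbb R^n$ by Moreau's decomposition. Let $O$ be a small open neighborhood of $(0,\bar v)$ in $\operatorname{gph}N_T$. By invariance of domain, $m(\Phi(O))$ is a neighborhood of $t\bar v$. The injectivity of $m$ now shows that $\Phi(O)$ contains all points of $\operatorname{gph}N_\Gamma$ near $(0,\bar v)$.

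Put $\lambda:=\sum_s\tau_s(\bar v)\mu^s\in\Lambda(0,\bar v)$. If $\tau_s(\bar v)>0$, then $\nu_s\perp K$, so $G^s=K$. Hence $\tilde H=\pi_KH_\lambda(0)$. Since $N_K(u)+K^\perp=N_K(u)$, the mappings $\tilde H+N_K$ and $H_\lambda(0)+N_K$ coincide. By Lemma 2.2, assertion (ii) holds with
$$\Xi(u,z):=\Phi(u,\ \bar v+z-\tilde Hu).$$

(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). By Lemma 2.3(iii), $D^*N_\Gamma(0,\bar v)$ equals the coderivative of $H_\lambda(0)+N_K$ at the origin. This is (1), which implies (iv).

(iv)$\Rightarrow$(i). We begin with a consequence of (iv). Let $(x_k,v_k)\to(0,\bar v)$ in $\operatorname{gph}N_\Gamma$, and let cones $D_k$ as in Lemma 4.4(ii) converge to $D$. Then
$$D^\circ\times D\subset\mathcal N_K. \tag{12}$$
Indeed, passing to the limit along a subsequence in Lemma 4.4(ii) gives a matrix $S$ with $(z-Sw,w)\in N_{\operatorname{gph}N_\Gamma}(0,\bar v)$ for all $(z,w)\in D^\circ\times D$. Apply this to $(tz,w)$ with $t>0$. By (iv), there is $z_t$ with
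$$(z_t,w)\in\mathcal N_K,\qquad\|z_t-tz\|\le(c+\|S\|)\|w\|.$$
By (2), the closed set $\mathcal N_K$ also contains $(z_t/t,w)$. Letting $t\to\infty$ proves (12).

Suppose now that NFC fails. Then there are $x_k\to0$ in $\Gamma$, with a common active set and $\bar v\in C:=C(x_k)$, each violating (a) or (b). By (6), $N_k:=N_\Gamma(x_k)\to C$. Let $F_j^k$ be the facets of $N_k$, and let $e_j^k\in\operatorname{span}N_k$ be their outer unit normals. After passing to a subsequence, we may assume the following:

- the number of facets is constant, and $e_j^k\to e_j$;
- the subspaces $\operatorname{span}N_k$ have constant dimension and converge to a subspace $Y$;
- for some $\delta>0$ and each $j$, either $d(\bar v;F_j^k)\to0$, in which case we call $j$ *near*, or $d(\bar v;F_j^k)\ge\delta$ for all $k$.

Choose $v_k\in\operatorname{ri}N_k$ with $v_k\to\bar v$. Then $K(x_k,v_k)=N_k^\perp\to Y^\perp$. By (12) and Lemma 4.5(i), $Y^\perp=\operatorname{span}G_2$ for a face $G_2$ of $K$. The face $F:=G_2^\triangle=N\cap Y$ spans $Y$ and contains $C$.

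For a near index $j$, choose points of $\operatorname{ri}F_j^k$ tending to $\bar v$. The critical cones at these normal vectors are the half-subspaces $N_k^\perp+\mathbb R_+e_j^k$. So (12) holds for $D:=Y^\perp+\mathbb R_+e_j$ and for $\operatorname{span}D$. By Lemma 4.5(i), $\operatorname{span}D$ is the span of a face $G_1$ of $K$, and $G_2$ is a facet of $G_1$. Hence $D=\pm(G_1-G_2)$, and Lemma 4.5(ii) excludes the minus sign. Thus $e_j\in K-G_2\subset F^\circ$. Since $0\ne e_j\in\operatorname{span}F$, we obtain
$$\langle e_j,v\rangle<0\quad\text{for all }v\in\operatorname{ri}F\text{ and all near }j. \tag{13}$$

Take $v\in\operatorname{ri}F$ with $\|v-\bar v\|<\delta$, and choose $v_k'\in\operatorname{span}N_k$ with $v_k'\to v$. For large $k$, the segment $[v_k,v_k']$ lies in $\operatorname{int}\mathbb B_\delta(\bar v)$, so it can meet only facets with near indices. It misses those too, because $\langle e_j^k,\cdot\rangle$ is negative at both endpoints, by $v_k\in\operatorname{ri}N_k$ and (13). Hence $v_k'\in N_k$, and so $v\in C$.

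It follows that $C$ and $F$ coincide near $\bar v$, and that $\dim N_k=\dim Y=\dim F=\dim C$. Both (a) and (b) thus hold at $x_k$, a contradiction.

It remains to prove the last statement. Let $\lambda$ be as in (ii). Then $DN_\Gamma(0,\bar v)=H_\lambda(0)+N_K$ by Lemma 2.3(iii). Compare this with Lemma 2.1(iii) and take the inner product with $w\in K$. We see that $\lambda$ is a maximizer for every $w\in K$. If $\lambda'$ is another such multiplier, the quadratic form of $H_{\lambda'-\lambda}(0)$ vanishes on $K$, and hence on $\operatorname{span}K$. This matrix then maps $K$ into $K^\perp$, so $H_{\lambda'}(0)+N_K=H_\lambda(0)+N_K$. $\square$

The following corollary answers the first question posed in [5, Section 5].

**Corollary 4.1** *Let RCRCQ hold at $\bar x$. Then NFC holds at $(\bar x,\bar v)$ for every $\bar v\in N_\Gamma(\bar x)$. For every $\lambda\in\Lambda(\bar x,\bar v)$ and $w\in\mathbb R^n$,*
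$$D^*N_\Gamma(\bar x,\bar v)(w)=\nabla^2\langle\lambda,q\rangle(\bar x)w+\bigcup\big\{(G_1-G_2)^\circ\ \big|\ G_2\subset G_1\text{ are faces of }K,\ -w\in G_1-G_2\big\}.$$

*Proof.* By Theorem 3.1, $C(x)=N_T(\Psi(x))$ is a face of $N$. Condition (b) is part of RCRCQ. By [5, Theorem 3.1], $\langle w,H_\lambda(\bar x)w\rangle$ does not depend on $\lambda\in\Lambda(\bar x,\bar v)$ when $w\in K$. Now apply Theorem 4.1 and (2). $\square$

## 5 Characterizations of Stability and Examples

Theorem 4.1 carries the polyhedral stability theory, with its exact moduli, over to every system satisfying MSCQ and NFC. Recall that a mapping is *metrically regular* at a point of its graph if its inverse has the Aubin property there. It is *strongly regular* if its inverse has a single-valued Lipschitz localization there.

**Corollary 5.1** *Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\bar v:=-f(\bar x)\in N_\Gamma(\bar x)$. Let MSCQ hold at $\bar x$ and NFC at $(\bar x,\bar v)$. Take $\lambda$ as in Theorem 4.1(ii), and put $M:=\nabla f(\bar x)+H_\lambda(\bar x)$. The following assertions are equivalent.*

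(i) *$f+N_\Gamma$ is metrically regular at $(\bar x,0)$.*

(ii) *$f+N_\Gamma$ is strongly regular at $(\bar x,0)$.*

(iii) *The determinants $\det(M\pi_G+\Pi_G)$, over all faces $G$ of $K$, have the same nonzero sign.*

*The modulus of metric regularity equals that of $M+N_K$ at the origin. If $f=\nabla\varphi$, then $\bar x$ is a tilt-stable local minimizer of $\varphi$ on $\Gamma$ if and only if $M$ is positive definite on $\operatorname{span}K$. In that case the exact bound of tilt stability is*
$$\sup\Big\{\frac{\|w\|^2}{\langle w,Mw\rangle}\ \Big|\ w\in\operatorname{span}K\Big\},\qquad 0/0:=0.$$

*Proof.* Precede $\Xi$ by $(u,z)\mapsto(u,z-\nabla f(\bar x)u)$ and follow it by $(x,v)\mapsto(x,v+f(x))$. The result is a local homeomorphism with strict derivative $\mathrm{Id}$ that maps $\operatorname{gph}(M+N_K)$ onto $\operatorname{gph}(f+N_\Gamma)$. The two mappings therefore have the same limiting coderivative. By the Mordukhovich criterion [23, Theorem 9.43], they have the same modulus of metric regularity.

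For $M+N_K$, metric regularity, strong regularity and (iii) are equivalent [6, 21]. Strong regularity gives an estimate $\|u-u'\|\le c\|z-z'\|$ for pairs of points of the graph near the origin. This estimate survives our homeomorphism with a slightly larger constant. Together with metric regularity it yields (ii), and (ii) clearly implies (i).

By Lemma 2.1(ii), the sum of $\varphi$ and the indicator function of $\Gamma$ is prox-regular and subdifferentially continuous at $\bar x$. Its second-order subdifferential at $(\bar x,0)$ equals that of the quadratic program of minimizing $\frac12\langle w,Mw\rangle$ over $K$. The criterion for tilt stability now follows from [20, Theorems 1.3 and 4.5]. By [20, Theorem 1.3], the tilted minimizers form a localization of $(f+N_\Gamma)^{-1}$, so the exact bound is the Lipschitz modulus of $(M+N_K)^{-1}$. Strong monotonicity bounds this modulus by the stated supremum. The supremum is attained by solutions in $\operatorname{ri}K$, where the solution mapping is linear. $\square$

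**Remark 5.1** Under RCRCQ, the statement on tilt stability recovers [5, Theorem 4.1]. Determinant conditions that ensure strong regularity under CRCQ were studied by Lu [14]. The implication (i)$\Rightarrow$(ii) is due to Dontchev and Rockafellar [6] for polyhedra, and to Ma and Sun [16] for $C^2$-cone reducible convex sets. The sets in Examples 3.1 and 5.1 belong to neither class.

The necessity part of Theorem 4.1 shows that regularity of the graph at a single point forces the existence of an active manifold.

**Corollary 5.2** *Let MSCQ hold at $\bar x$, and let $\bar v\in N_\Gamma(\bar x)$. The following assertions are equivalent.*

(i) *$\widehat N_{\operatorname{gph}N_\Gamma}(\bar x,\bar v)=N_{\operatorname{gph}N_\Gamma}(\bar x,\bar v)$.*

(ii) *$\bar v\in\operatorname{ri}N_\Gamma(\bar x)$, and NFC holds at $(\bar x,\bar v)$.*

(iii) *There is a $C^2$ manifold $\mathcal M\subset\Gamma$ such that $\operatorname{gph}N_\Gamma=\operatorname{gph}N_{\mathcal M}$ near $(\bar x,\bar v)$.*

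*Proof.* (i)$\Rightarrow$(ii). By Lemmas 2.1(iii) and 4.4(i), the tangent cone to the graph contains $\{0\}\times K^\circ$. For each $u\in K$ it also contains a pair $(u,Su)$, with $\|S\|$ bounded by a constant $c$. Every regular normal $(z,w)$ therefore satisfies $w\in K$ and $\langle z,u\rangle\le c\|w\|\|u\|$ for all $u\in K$. The latter means $d(z;K^\circ)\le c\|w\|$.

Since $K^\circ\times K\subset\mathcal N_K$, assumption (i) gives Theorem 4.1(iv), and so NFC holds. Theorem 4.1(ii) then transfers (i) to $\operatorname{gph}N_K$, that is, $\mathcal N_K=K^\circ\times K$. By (2), $\{0\}\times\operatorname{span}K\subset\mathcal N_K$. Hence $K$ is a subspace, which means $\bar v\in\operatorname{ri}N$.

(ii)$\Rightarrow$(iii). Here $K$ is a subspace. Apply the proof of Lemma 4.3, with $G=K$, to the vectors $\nu_s$ from the proof of Theorem 4.1, which span $K^\perp$. By (10), $\mathcal M:=h(V)$ is the graph of a $C^2$ mapping from $\Omega\subset K$ to $K^\perp$, and each $r_s(u)$ is normal to $\mathcal M$ at $h(u)$. By (11), $\Phi$ locally maps $\operatorname{gph}N_T$ into $\operatorname{gph}N_{\mathcal M}$. It does so onto a neighborhood of $(\bar x,\bar v)$ in this $n$-dimensional manifold, by invariance of domain. Since the image is also a neighborhood in $\operatorname{gph}N_\Gamma$, (iii) follows.

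(iii)$\Rightarrow$(i). The set $\operatorname{gph}N_{\mathcal M}$ is a $C^1$ manifold. $\square$

**Remark 5.2** In the general framework of Lewis and Liang [13], an active manifold is obtained by assuming both that the graph is a smooth manifold and that its projection has constant rank; see also [9]. For nonlinear programs under MSCQ, both properties follow from the one-point condition (i).

The first example below shows that NFC reaches beyond every description satisfying RCRCQ. It adapts Whitney's cross-ratio argument [26].

**Example 5.1** With $a_t$ as in Example 3.1, let
$$P_s:=\{y\in\mathbb R^3\mid\langle a_t,y\rangle\le0\text{ for }t=0,1,2,3,4+s\},\qquad\Gamma:=\{(y,s)\in\mathbb R^4\mid y\in P_s\}.$$
MFCQ holds at the origin. For small $s$, the sets $P_s$ are cones over pentagons and have the same family of active sets, so (a) holds. Off the $s$-axis at most two constraints are active, and their gradients are independent, both there and at the origin. On the axis all five are active, and their gradients have rank three. Thus NFC holds at the origin for every normal vector.

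Suppose that $\Gamma$ were locally $C^1$-diffeomorphic to a polyhedral cone, which we may take to be $P_0\times\mathbb R$. Comparing tangent cones along the axis shows that $P_s$ is linearly isomorphic to $P_0$ for all small $s$. The extreme rays of $P_s^\circ$ are five points on the projective conic parametrized by $t\mapsto a_t$, and these points determine the conic. An isomorphism would therefore induce a Möbius transformation taking $\{0,1,2,3,4\}$ onto $\{0,1,2,3,4+s\}$. Such a transformation is determined by the preimages of $0,1,2$, so only finitely many $s$ are possible. This is a contradiction.

By Theorem 3.1, no description of $\Gamma$ satisfies RCRCQ at the origin. Nevertheless, formula (1) and Corollary 5.1 apply.

**Example 5.2** Neither part of NFC can be omitted, even under MFCQ. In both systems below, $\bar x=0$ and $\bar v$ is the negative of the third coordinate vector.

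The system $\pm x_1+x_4^2-x_3\le0$, $\pm x_2-x_3\le0$ in $\mathbb R^4$ satisfies (b). At $x=(0,0,t^2,t)$ with $t\neq0$, the cone $C(x)$ is two-dimensional and contains $\bar v$. But $\bar v$ lies in the relative interior of the three-dimensional cone $N$, so (a) fails.

The system $-x_3\le0$, $x_1x_2^3-x_3\le0$ in $\mathbb R^3$ satisfies (a), but (b) fails at $(0,t,0)$ for $t\ne0$.

By Theorem 4.1, formula (1) fails for every multiplier in both cases. The second system has the same first and second derivatives at $0$ as a linear one. Hence no condition on these derivatives alone can replace NFC in Theorem 4.1.

## 6 Concluding Remarks

Under MSCQ, we have shown that the normal face condition is necessary and sufficient both for the polyhedral coderivative formula (1) and for the linearization of the graph of the normal cone mapping. RCRCQ is a special case, in which the feasible set itself becomes polyhedral in $C^{1,1}$ coordinates but in general not in $C^2$ coordinates. These results explain why the tilt stability criterion of [5] has the same form as for linear constraints.

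The necessity of NFC concerns the coderivative formula and the linearization. A particular objective may still be tilt-stable when NFC fails. We have also kept the constraints fixed, so the question on full stability in [5] is not treated here. Two further questions arise:

1. Is there a counterpart of Theorem 4.1 for constraints that depend on a parameter?
2. What replaces NFC for second-order cone and semidefinite constraints, whose normal cones can have infinitely many faces?

## References

1. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On the relation between constant positive linear dependence condition and quasinormality constraint qualification. J. Optim. Theory Appl. 125 (2005)
2. Andreani, R., Silva, P.J.S.: Constant rank constraint qualifications: a geometric introduction. Pesquisa Operacional 34 (2014)
3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
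4. Chieu, N.H., Hien, L.V.: Computation of graphical derivative for a class of normal cone mappings under a very weak condition. SIAM J. Optim. 27 (2017)
5. Chieu, N.H., Trang, N.T.Q., Yen, N.T.H.: Tilt stability for nonlinear programs under relaxed constant rank constraint qualification. arXiv:2508.06927 (2025)
6. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. 6 (1996)
7. Gfrerer, H., Mordukhovich, B.S.: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. 25 (2015)
8. Gfrerer, H., Outrata, J.V.: On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. Optimization 65 (2016)
9. Hang, N.T.V., Sarabi, E.: A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions. arXiv:2411.00655 (2024)
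10. Henrion, R., Kruger, A.Y., Outrata, J.V.: Some remarks on stability of generalized equations. J. Optim. Theory Appl. 159 (2013)
11. Henrion, R., Outrata, J.V., Surowiec, T.: On the co-derivative of normal cone mappings to inequality systems. Nonlinear Anal. 71 (2009)
12. Janin, R.: Directional derivative of the marginal function in nonlinear programming. Math. Program. Study 21 (1984)
13. Lewis, A.S., Liang, J.: Partial smoothness and constant rank. arXiv:1807.03134 (2018)
14. Lu, S.: Variational conditions under the constant rank constraint qualification. Math. Oper. Res. 35 (2010)
15. Lu, S.: Implications of the constant rank constraint qualification. Math. Program. 126 (2011)
16. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)
17. Mifflin, R., Qi, L., Sun, D.: Properties of the Moreau–Yosida regularization of a piecewise $C^2$ convex function. Math. Program. 84 (1999)
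18. Minchenko, L., Stakhovski, S.: On relaxed constant rank regularity condition in mathematical programming. Optimization 60 (2011)
19. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer (2006)
20. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. 8 (1998)
21. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. 17 (1992)
22. Robinson, S.M.: Constraint nondegeneracy in variational analysis. Math. Oper. Res. 28 (2003)
23. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
24. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
25. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Amer. Math. Soc. 36 (1934)
26. Whitney, H.: Local properties of analytic varieties. In: Differential and Combinatorial Topology. Princeton University Press (1965)
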